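# R-CMFL: Minimax Rates for Convex Federated Learning with a Sign-Agreement Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Communication-Mitigated Federated Learning (CMFL), a client uploads its update only if at least a fraction $v_t$ of its $N$ signs agree with a vector broadcast by the server. The convergence theorem of CMFL needs thresholds that vanish on average. We show that this theorem fails as stated, and we determine what a server can guarantee when the clients are left unchanged. Let $q_t$ be the probability that $N$ fair coins show at least $v_tN$ heads, and let $Q_T=\sum_{t\le T}q_t$. Consider a convex loss on a ball of radius $R$, unbiased gradients of mean square at most $G^2$, and any preset thresholds. A server that randomizes its feedback attains expected error $O(GR/\sqrt{1+Q_T})$ at its last model. Hence every threshold up to $1/2$, even a constant one, allows $O(GR\sqrt T)$ regret. No server improves this error rate. The lower bound holds for every $N\ge2$ if the noise may be correlated across clients, and it holds with exact gradients once $N$ is polynomially large in $T$. We also give matching bounds for the number of uploads (under such noise), for $L$-smooth losses (exact gradients, $G\le LR$, polynomially large $N$), and for deterministic servers (exact gradients, constant threshold, exponentially large $N$).**

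## I. Introduction

Federated Learning (FL) [2] trains one model on data that stays with many clients, and its main cost is often the uplink. One remedy is to let each client judge whether its update is worth sending. Gaia [3] judges by magnitude. CMFL, due to Wang, Wang and Li [1], judges by direction: a client stays silent unless at least a fraction $v_t$ of the signs of its update agree with the previous global update.

The main theorem of [1] bounds the regret of CMFL on convex losses, with learning rates $\eta_t$, by

$$\mathcal O\Big(\sum_{t\le T}\eta_t\Big)+\mathcal O(1/\eta_T)+\mathcal O\Big(\sum_{t\le T}v_t\Big).\tag{1}$$

It assumes that each global update predicts the next one. The bound says nothing for a constant threshold, and minimizing the number of uploads is left open. Moreover, two quadratic losses refute (1) for the recommended schedules (Sec. III).

This paper asks: if the clients keep their sign test, which thresholds are compatible with fast convergence, and at what cost in uploads? We answer with a new server, Randomized-Feedback CMFL (R-CMFL), and with lower bounds against all servers. R-CMFL broadcasts a random sign vector. Every update then passes with the same known probability $q_t$, and the bias of the filter can be removed exactly. The prediction assumption and the additive term $\sum_t v_t$ both disappear. The filter only slows the clock, from $T$ to $Q_T=\sum_{t\le T}q_t$.

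Table I lists the resulting rates. The crowding $\kappa\le1$ measures what fraction of the $D$ clients pass together (Sec. IV-A), and $\kappa=1$ is always valid. In the setting of the first row, the optimal number of uploads for small error $\epsilon$ is $\Theta(\kappa D(GR/\epsilon)^2)$.

TABLE I: Minimax error at round $T$, up to absolute constants, for convex losses and preset thresholds.

| Setting | Error | The lower bound needs |
|---|---|---|
| Noisy gradients, crowding $\kappa$ | $GR\min\{1,\sqrt{\kappa/Q_T}\}$ | $N\ge2$; noise correlated across clients; $\kappa=1$ or $\kappa\ge8\max\{1/D,\max_tq_t\}$ |
| Exact gradients | $GR/\sqrt{1+Q_T}$ | $N\ge C(1+Q_T)^{10}\ln 2T$ |
| Exact gradients, $L$-smooth, $G\le LR$ | $\min\{GR/\sqrt{1+Q_T},\ LR^2/(1+Q_T)^2\}$ | the same |
| Exact gradients, deterministic server, constant $v$ | $GR\min\{1,\max\{1,(2v-1)N\}/\sqrt T\}$ | $N\ge2^{T+9}T^3$ |

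The threshold $1/2$ is therefore critical. In high dimension, a randomized server keeps the unfiltered rate up to $v=1/2+O(N^{-1/2})$, and a deterministic one only up to $v=1/2+O(N^{-1})$.

These statements concern the sign filter. A server that may simply poll a client is not bound by them. We report no experiments.

## II. Model and Background

This section fixes the protocol and the objectives, and then reviews earlier work. Throughout, $c$ and $C$ are positive absolute constants, and $x[j]$ is the $j$-th coordinate of $x$.

### A. Federated Learning with a Sign Filter

**Model training.** We minimize $f=\frac1D\sum_{k=1}^Df_k$ over the Euclidean ball $X=\{x\in\mathbb R^N:\|x\|\le R\}$. Let $x^*$ be a minimizer and $\Pi$ the projection onto $X$.

**Update scheme.** Thresholds $v_t\in[0,1]$ are fixed in advance. Round $t$ has three steps.

1) The server broadcasts a model $x_t\in X$ and a *reference* $r_t\in\{\pm1\}^N$.
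2) Client $k$ computes a possibly noisy gradient $g_{k,t}$ at $x_t$ and the update $u_{k,t}=-g_{k,t}$. A learning rate changes no sign, so we leave it to the server.
3) The client *passes*, and uploads $u_{k,t}$, exactly when $e(u_{k,t},r_t)\ge v_t$.

Here the *relevance* is

$$e(u,r)=\frac1N\big|\{j:\operatorname{sgn}u[j]=\operatorname{sgn}r[j]\}\big|,\qquad \operatorname{sgn}0=+1.$$

This is the rule described in the text of [1], whose pseudocode prints the inequality reversed.

The server sees the set $S_t$ of passing clients and their updates, and nothing else. A *server* is any rule, possibly randomized, for choosing $(x_t,r_t)$ from these observations. The CMFL server averages the uploads, scales the average by $\eta_t$ to get $\bar u_t$, and sets $x_{t+1}=x_t+\bar u_t$ and $r_{t+1}=\operatorname{sgn}\bar u_t$.

### B. Objectives

We measure the error, the regret and the number of uploads:

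$$\mathcal E_t=f(x_t)-f(x^*),\qquad \mathcal R_T=\sum_{t\le T}\mathcal E_t,\qquad \Phi_T=\sum_{t\le T}|S_t|.$$

The last quantity is called accumulated communication rounds in [1]. The goal is to make $\mathcal E_T$ small with the least $T$ and $\Phi_T$.

### C. Related Work

**Skipping uploads.** Lazy aggregation [4], [5] has clients upload when their gradient has changed enough. Optimal client sampling [6] has them upload with a probability based on the norm of the update. Both replace the client's test with one designed for the analysis. The analysis of biased selection in [7] keeps a non-vanishing bias term.

**Correcting for absent clients.** Inverse-probability weights go back to [8] and are standard in FL [6], [9]. They need positive probabilities that can be computed or estimated, which the CMFL filter does not provide. Methods based on stored updates [10] need every client to keep reappearing, which also fails here.

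The closest idea to ours is the hashing-based gradient sampler of Chen, Xu and Shrivastava [11]. It reweights by collision probabilities, and its variance involves the expected bucket size, which is the analogue of our crowding. We know of no earlier minimax result for a sign filter.

**Tools.** Our upper bounds use anytime averaging [12], adaptive steps [13], and, for smooth losses, optimism [14] with a SAGA table [15]. A $\sqrt{T/q}$ penalty for rare observations appears in label-efficient prediction [16]. Our lower bounds build on Nemirovski's function [17], its smoothed and randomized forms [18], [19], and Spencer's theorem [20]. The new difficulty is that the server chooses the reference adaptively and also learns from silence.

## III. Intuition and Challenges

We first show why the feedback has to change, and then what limits any replacement.

### A. Intuition

**The feedback can lock in.** The reference of CMFL is built from the clients that agreed with the previous reference. A client that disagrees once may therefore never be heard again.

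**Proposition 1.** *Let $N\ge1$, let $\eta_t=\eta_0/\sqrt t$ with $0<\eta_0<1$, and let $v_t\in(0,1]$ be arbitrary. There are two strongly convex quadratic losses on which CMFL, started with the true descent direction as its reference, has $\mathcal R_T/T\to N/2$. On this run, $\|\bar u_{t+1}-\bar u_t\|/\|\bar u_t\|\to0$.*

*Proof.* Let $f_{\pm}(x)=\frac12\|x\mp\mathbf 1\|^2$ and $R=\sqrt N$, so that $\mathcal E_t=\|x_t\|^2/2$. Start from $x_1=-\frac12\mathbf 1$ and $r_1=\mathbf 1$.

Suppose $x_t=c_t\mathbf 1$ with $|c_t|<1$, and $r_t=\mathbf 1$. The two clients have relevance $1$ and $0$, so only the first uploads. Hence $\bar u_t=\eta_t(1-c_t)\mathbf 1$, $r_{t+1}=\mathbf 1$, and $1-c_{t+1}=(1-\eta_t)(1-c_t)$.

By induction this persists. Since $\sum\eta_t=\infty$, we get $c_t\to1$. Finally, $\bar u_{t+1}=(1-\eta_t)(\eta_{t+1}/\eta_t)\bar u_t$, and this factor tends to $1$. ∎

With $v_t=v_0/\sqrt t$, bound (1) would give $\mathcal R_T/T\to0$. The ratio in Proposition 1 is the quantity that [1] measures to justify its prediction assumption. So that assumption does not rescue (1).

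### B. Challenges

**How can the server account for clients it does not hear?** Gradients change with the model, so past uploads need not reveal the current signs. The selection probability must be known without knowing the update.

**Can a clever reference beat guessing?** Define

$$q_t=\Pr[\mathrm{Bin}(N,\tfrac12)\ge v_tN],\qquad Q_T=\sum_{t\le T}q_t.\tag{2}$$

Give all clients the loss $-G\langle s,x\rangle/\sqrt N$ with $s$ uniform in $\{\pm1\}^N$. Until the first upload, the server's choices do not depend on $s$. An upload thus occurs by round $T$ with probability at most $Q_T$, and $\mathbb E\mathcal E_T\ge GR(1-2Q_T)$.

For a constant $v>1/2$, Hoeffding's inequality gives $q_t\le e^{-2N(v-1/2)^2}$, so the first contact takes exponentially many rounds. After that contact, one might hope to follow the clients cheaply, as CMFL intends. Sec. V shows that in the worst case the price must be paid again for each further useful gradient.

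## IV. Randomized-Feedback CMFL

We now present the server and prove its guarantees.

### A. Key Insight

**A uniform reference is neutral.** If $r$ is uniform in $\{\pm1\}^N$, then $Ne(u,r)\sim\mathrm{Bin}(N,\frac12)$ for *every* $u$. Each client passes with probability exactly $q_t$, and dividing the uploads by $Dq_t$ gives an unbiased estimate.

**Clients may pass together.** Fix the updates of a round, draw $r$ uniformly, and let $S(r)$ be the set of passing clients. An instance has *crowding* at most $\kappa\le1$ if, in every round and almost surely,

$$\mathbb E_r\big[\,|S(r)|\ \big|\ k\in S(r)\big]\le\kappa D\quad\text{for all }k.\tag{3}$$

Every instance has crowding at most $1$. Also $q_t\le\kappa$, because $(Dq_t)^2\le\mathbb E_r|S(r)|^2\le Dq_t\cdot\kappa D$.

### B. The Algorithm

With probability $p$, the server may still broadcast a *hint* $h_t$. This is any sign vector determined by the past, such as the sign of the last global update.

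**Algorithm 1** R-CMFL with parameter $p\in\{0,\frac12\}$

Set $w_1=0$ and $V_0=0$. For $t=1,2,\dots$:

1) Set $x_t=Q_t^{-1}\sum_{s\le t}q_sw_s$.
2) With probability $p$ set $r_t=h_t$; otherwise draw $r_t$ uniformly. Broadcast $(x_t,r_t)$.
3) For each received update compute $\pi_{k,t}=p\,\mathbb 1\{e(u_{k,t},h_t)\ge v_t\}+(1-p)q_t$.
4) Set $\hat g_t=\frac1D\sum_{k\in S_t}g_{k,t}/\pi_{k,t}$ and $V_t=V_{t-1}+q_t^2\|\hat g_t\|^2$.
5) Set $w_{t+1}=\Pi\big(w_t-\sqrt2R\,q_t\hat g_t/\sqrt{V_t}\big)$, or $w_{t+1}=w_t$ if $V_t=0$.

The server needs neither $G$, $\kappa$, $T$, nor the identity of a sender.

### C. Convergence Guarantee

**Assumptions.** We make two assumptions.

1) The average loss $f$ is convex.
2) Given the past and $x_t$, the gradients of round $t$ are independent of the server's choice of reference, and
$$\mathbb E\Big[\frac1D\sum_kg_{k,t}\Big]\in\partial f(x_t),\qquad \mathbb E\Big[\frac1D\sum_k\|g_{k,t}\|^2\Big]\le G^2.$$

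The noise may be correlated across clients, and its law may depend on $t$. Gradients are *exact* if $g_{k,t}$ is a fixed selection from $\partial f_k(x_t)$. The assumptions imply $\mathcal E_t\le2GR$.

**Theorem 1 (Convergence Guarantee).** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following for every $T$.*

*(a) Let $p=0$, let the thresholds be arbitrary, and let the crowding be at most $\kappa$. Then*

$$\mathbb E\mathcal E_T\le GR\sqrt{8\kappa/Q_T},\qquad \mathbb E\Phi_T=DQ_T.\tag{4}$$

*In particular, for $\epsilon\le GR$, expected error $\epsilon$ is reached with at most $9\kappa D(GR/\epsilon)^2$ expected uploads.*

*(b) Let $p=\frac12$ and let the threshold be constant, so that $q_t=q$. Let $U_t$ be the set of clients that would fail against $h_t$, and let $b_t=\frac1D\sum_{k\in U_t}\|g_{k,t}\|$. If $\mathbb Eb_t^2\le B^2$ for all $t\le T$, which always holds with $B=G$, then*

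$$\mathbb E\mathcal E_T\le\frac{6GR}{\sqrt T}+4BR\min\Big\{1,\frac1{\sqrt{qT}}\Big\}.\tag{5}$$

Two remarks compare this with (1).

1) *The threshold leaves no error floor.* Since $q_t\ge2^{-N}$, the expected error tends to zero for every schedule. If all $v_t\le1/2$, then $q_t\ge1/2$, and (4) gives $\mathbb E\mathcal R_T\le8GR\sqrt T$. For these thresholds, (1) can be linear in $T$.
2) *A good hint is rewarded.* In (5), the factor $1/q$ multiplies only the mass that the hint rejects. Treating that mass as an error would cost order $BR$ in every round. The second term of (5) is never of larger order, and it vanishes as $T$ grows.

The proof uses the following known averaging inequality [12], [14].

**Lemma 1.** *Let $a_t>0$, $A_t=\sum_{s\le t}a_s$, $x_t=A_t^{-1}\sum_{s\le t}a_sw_s$ and $\nabla_t\in\partial f(x_t)$. Put $d_t=f(x_{t-1})-f(x_t)-\langle\nabla_t,x_{t-1}-x_t\rangle\ge0$. Then*

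$$A_T\mathcal E_T\le\sum_{t\le T}a_t\langle\nabla_t,w_t-x^*\rangle-\sum_{2\le t\le T}A_{t-1}d_t.$$

*Proof.* By convexity,

$$A_t\mathcal E_t-A_{t-1}\mathcal E_{t-1}\le a_t\langle\nabla_t,x_t-x^*\rangle+A_{t-1}\langle\nabla_t,x_t-x_{t-1}\rangle-A_{t-1}d_t.$$

Substitute $A_{t-1}(x_t-x_{t-1})=a_t(w_t-x_t)$ and sum over $t$. ∎

*Proof of Theorem 1.* Given the past and the current gradients, client $k$ passes with probability $\pi_{k,t}$. Hence $\nabla_t=\mathbb E[\hat g_t\mid\text{past}]$ lies in $\partial f(x_t)$.

Step 5 is projected descent on the vectors $q_t\hat g_t$, with non-increasing steps $\lambda_t=\sqrt2R/\sqrt{V_t}$, on a set of diameter $2R$. Rounds with $V_t=0$ contribute nothing. Expanding $\|w_{t+1}-x^*\|^2$ and summing gives

$$\sum_{t\le T}q_t\langle\hat g_t,w_t-x^*\rangle\le\frac{2R^2}{\lambda_T}+\frac12\sum_{t\le T}\lambda_t(V_t-V_{t-1})\le2\sqrt2R\sqrt{V_T}.$$

Lemma 1 with $a_t=q_t$ now yields

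$$\mathbb E\mathcal E_T\le2\sqrt2R\;\mathbb E\sqrt{V_T}\,/\,Q_T.\tag{6}$$

(a) We have $\|\sum_{k\in S_t}g_{k,t}\|^2\le|S_t|\sum_{k\in S_t}\|g_{k,t}\|^2$. By (3), $\mathbb E\|\hat g_t\|^2\le\kappa G^2/q_t$. Thus $\mathbb EV_T\le\kappa G^2Q_T$, and (6) gives the error bound. Clearly $\mathbb E|S_t|=Dq_t$. For the last claim, stop at the first $T$ with $Q_T\ge8\kappa(GR/\epsilon)^2$ and use $q_T\le\kappa$.

(b) Split $\hat g_t=\hat g_t^++\hat g_t^-$, where $\hat g_t^-$ collects the clients in $U_t$. The other clients have $\pi_{k,t}\ge1/2$, so $\mathbb E\|\hat g_t^+\|^2\le4G^2$.

Clients in $U_t$ have $\pi_{k,t}=q/2$. Conditionally on the gradients, the triangle inequality in $L^1$ and in $L^2$ gives $\mathbb E\|\hat g_t^-\|\le b_t$ and $\mathbb E\|\hat g_t^-\|^2\le2b_t^2/q$. Therefore

$$\mathbb E\sqrt{V_T}\le2qG\sqrt T+qB\min\{T,\sqrt{2T/q}\},$$

and (6) gives (5). ∎

**Savings for diverse clients.** Crowding is small when the sign patterns of the clients differ.

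**Corollary 1.** *Let $D\ge2$ and $0\le\rho<1$. Suppose that always $e(u_{k,t},u_{l,t})\le(1+\rho)/2$ for $k\ne l$. Put $z=\big(2\frac{1+\rho}{1-\rho}\ln D\big)^{1/2}$ and $v=\frac12+\frac z{2\sqrt N}$, with $N$ large enough in terms of $z$. Then, for $\epsilon\le GR$, Algorithm 1 with $p=0$ reaches expected error $\epsilon$ with $O(z(GR/\epsilon)^2)$ expected uploads, in $O(z^2D^{2\rho/(1-\rho)}(GR/\epsilon)^2)$ rounds.*

*Proof.* A sign pattern $s$ passes when $\langle s,r\rangle\ge z\sqrt N$. Since $z\ge1$, the central limit theorem gives $q\ge e^{-z^2/2}/(6z)$ for large $N$.

If two patterns both pass, the sum of $s[j]r[j]$ over the coordinates where they agree is at least $z\sqrt N$. By Hoeffding's inequality, this has probability at most $e^{-z^2/(1+\rho)}$. Dividing by $q$ gives at most $6z/D$. So $\kappa=\min\{1,7z/D\}$ is valid, and $\kappa/q\le42z^2D^{2\rho/(1-\rho)}$. Apply Theorem 1(a). ∎

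For fixed $\rho$, this saves a factor of order $D/\sqrt{\ln D}$ over the $D(GR/\epsilon)^2$ uploads of the unfiltered subgradient method.

### D. Smooth Losses

For smooth losses the server can accelerate. Cut time into *epochs*, each ending as soon as its $q_t$ sum to at least $1$. During epoch $j$, keep the model fixed at $\tilde x_j$ and use independent uniform references. Each client then belongs to the set $\tilde S_j$ of clients heard in the epoch with probability

$$\pi_j=1-\prod_{t\in\text{epoch }j}(1-q_t)\ge1-1/\mathrm e.$$

The server stores the last gradient $y_k$ received from each client, initially $0$. Let $\bar y$ be their average at the start of the epoch. With $w'_0=0$, $A_j=j(j+1)/2$ and $\eta=1/(384(L+G/R))$, it sets

$$w_j=\Pi(w'_{j-1}-\eta j\bar y),\qquad \tilde x_j=A_j^{-1}\sum_{i\le j}iw_i,$$

$$\hat g_j=\bar y+\frac1{D\pi_j}\sum_{k\in\tilde S_j}\big(\nabla f_k(\tilde x_j)-y_k\big),\qquad w'_j=\Pi(w'_{j-1}-\eta j\hat g_j).$$

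It then refreshes $y_k$ for $k\in\tilde S_j$.

**Theorem 2 (Smooth Losses).** *Let Assumption 2 hold with exact gradients, and let each $f_k$ be convex with $L$-Lipschitz gradient on $\mathbb R^N$. For any thresholds, this server has $\mathbb E\mathcal E_T\le C(LR^2+GR)/Q_T^2$. For a constant threshold, $\mathbb E\mathcal R_T\le C(LR^2+GR)/q$ for all $T$.*

*Proof.* The optimality conditions of the two projections give

$$2\eta j\langle\hat g_j,w'_j-x^*\rangle\le\|w'_{j-1}-x^*\|^2-\|w'_j-x^*\|^2-\|w'_j-w'_{j-1}\|^2,$$

$$2\eta j\langle\bar y,w_j-w'_j\rangle\le\|w'_j-w'_{j-1}\|^2-\|w_j-w'_j\|^2.$$

Add these to $2\eta j\langle\hat g_j-\bar y,w_j-w'_j\rangle\le\eta^2j^2\|\hat g_j-\bar y\|^2+\|w_j-w'_j\|^2$. The left sides sum to $2\eta j\langle\hat g_j,w_j-x^*\rangle$.

Let $\psi_j=\mathbb E\frac1D\sum_k\|\nabla f_k(\tilde x_j)-y_k\|^2$, taken before the refresh. The estimate $\hat g_j$ is unbiased. Jensen's inequality over $k$ gives $\mathbb E\|\hat g_j-\bar y\|^2\le\psi_j/\pi_j\le2\psi_j$. By Lemma 1 with $a_j=j$,

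$$A_J\,\mathbb E[f(\tilde x_J)-f(x^*)]\le\frac{R^2}{2\eta}+\eta\sum_{j\le J}j^2\psi_j-\sum_{2\le j\le J}A_{j-1}\mathbb Ed_j.\tag{7}$$

Convexity and smoothness give $\frac1D\sum_k\|\nabla f_k(\tilde x_j)-\nabla f_k(\tilde x_{j-1})\|^2\le2Ld_j$. A stored gradient misses a refresh with probability at most $1/\mathrm e$. Using $\|a+b\|^2\le4\|a\|^2+\frac43\|b\|^2$, we obtain

$$\psi_j\le8L\,\mathbb Ed_j+\tfrac12\psi_{j-1},\qquad\psi_1\le G^2.$$

Since $\sum_{l\ge0}(1+l)^22^{-l}=12$ and $j^2\le4A_{j-1}$ for $j\ge2$,

$$\sum_{j\le J}j^2\psi_j\le12G^2+384L\sum_{2\le j\le J}A_{j-1}\mathbb Ed_j.$$

So the right side of (7) is at most $193(LR^2+GR)$.

The $q_t$ of an epoch sum to less than $2$, so round $T$ lies in an epoch $J\ge Q_T/2$. This proves the error bound. For the regret, use $\mathcal E_t\le2GR$ when $t\le1/q$ and the error bound afterwards. ∎

## V. Optimality

We now evaluate these guarantees against all possible servers. There are three findings.

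- With noise, both the error and the upload count in Theorem 1(a) are optimal, in every dimension $N\ge2$.
- In high dimension, the loss from $T$ to $Q_T$ persists even for identical clients with exact gradients of a smooth loss.
- In very high dimension, deterministic servers tolerate a much narrower range of thresholds above $1/2$.

Each lower bound holds for all $t\le T$ on the same instances. Multiplying it by $T$ therefore gives a lower bound on the regret.

### A. Noisy Gradients

**Theorem 3.** *Fix $N\ge2$, $T$ and the thresholds. Let $\kappa=1$, or let $8\max\{1/D,q_1,\dots,q_T\}\le\kappa\le1$. There is a distribution over instances with linear losses, satisfying Assumptions 1 and 2 with crowding at most $\kappa$, on which every server has*

$$\mathbb E\mathcal E_t\ge cGR\min\{1,\sqrt{\kappa/Q_T}\}\quad(t\le T),\qquad\mathbb E\Phi_T\ge DQ_T/4.$$

*Hence $\mathbb E\mathcal E_T\le\epsilon<cGR$ forces $\mathbb E\Phi_T\ge\frac14c^2\kappa D(GR/\epsilon)^2$.*

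*Proof.* **Instance.** If $\kappa=1$, let $m=1$. Otherwise let $m=2^\ell$ satisfy $4/\kappa\le m<8/\kappa\le D$. Split the clients into $m$ groups of size at most $2D/m$, indexed by $a\in\mathbb F_2^\ell$.

Draw $\sigma\in\{\pm1\}$ uniformly, and put $\alpha=\min\{\frac12,(16mQ_T)^{-1/2}\}$. Every loss is $-\sigma\alpha Gx[1]/\sqrt2$. In each round, independently draw $\xi\in\{\pm1\}$ with mean $\sigma\alpha$ and a uniform $s\in\{\pm1\}^{N-1}$. Group $a$ has the update

$$\frac G{\sqrt2}\Big(\xi,\ \frac{s\odot(-1)^{M_ta}}{\sqrt{N-1}}\Big),$$

where $\odot$ is the coordinatewise product and $M_t\in\mathbb F_2^{(N-1)\times\ell}$ is chosen below. This update is unbiased and has norm $G$. Put

$$q_t^+=\Pr[1+\mathrm{Bin}(N-1,\tfrac12)\ge v_tN],\qquad\text{so that}\quad q_t\le q_t^+\le2q_t.$$

**Crowding.** Only $m>1$ needs checking. Under a uniform reference, the probability that group $a'$ passes, given that $a$ does, depends only on $M_t(a+a')$.

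For $a'\ne a$ and uniformly random $M_t$, this vector is uniform, so the probability averages to at most $q_t^+$. Fix an $M_t$ for which the sum over $a'\neq a$ is at most $2q_tm$. The left side of (3) is then at most $(2D/m)(1+2q_tm)\le\kappa D$.

**Information.** Call a round *promising* if some group would pass were $\xi$ equal to $r_t[1]$. Given the past, this has probability at most $2mq_t$. Reveal $s$ in every round, and reveal $\xi$ in promising rounds. This determines everything the server sees.

One value of $\xi$ contributes Kullback–Leibler divergence $\alpha\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2$ between the two cases of $\sigma$. By the chain rule, the total is at most $8mQ_T\alpha^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

At any model, the errors under the two signs sum to $\sqrt2\alpha GR$. Hence $\mathbb E\mathcal E_t\ge\alpha GR/(2\sqrt2)$, which is the first claim.

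**Uploads.** We have $\xi=r_t[1]$ with probability at least $1/4$. So each client passes with probability at least $q_t^+/4\ge q_t/4$. ∎

### B. Exact Gradients

Without noise, a server can revisit a point where it knows the signs. It can also probe the boundary of the region where a client answers. We defeat both strategies by adding a tiny convex *mask*, which assigns an independent sign pattern to each small cell of the domain.

**Theorem 4.** *Fix $T$, the thresholds and $L\in(0,\infty]$, and let $N\ge C(1+Q_T)^{10}\ln2T$. There is a distribution over convex, $G$-Lipschitz, $L$-smooth losses with the following property. If all clients hold the same loss and use exact gradients, then every server has*

$$\mathbb E\mathcal E_t\ge c\min\Big\{\frac{GR}{\sqrt{1+Q_T}},\ \frac{LR^2}{(1+Q_T)^2}\Big\}\qquad(t\le T).$$

We use the Moreau envelope $\mathsf M_\tau P(x)=\min_{x'}\{P(x')+\|x-x'\|^2/(2\tau)\}$. If $P$ is convex and $K$-Lipschitz, then $\mathsf M_\tau P$ is convex, $K$-Lipschitz and $1/\tau$-smooth, and it lies between $P-\tau K^2/2$ and $P$. The minimizer $x'$ is within $\tau K$ of $x$, and the gradient is $(x-x')/\tau$. So the gradient at $x$ depends only on $P$ within distance $2\tau K$ of $x$.

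*Proof.* Take $R=1$ for now. The distribution below does not depend on the server, so we may condition on the server's coins. Set

$$m=\lceil32Q_T\rceil+4,\qquad\gamma=\frac1{8m^{3/2}},\qquad b=2^{15}m^4,\qquad n=mb.$$

The hypothesis gives $N\ge2^{10}n^2\ln2T$. Write $x=(y,z)\in\mathbb R^n\times\mathbb R^{N-n}$.

**Step 1: conceding $n$ signs costs little.** Let $q_t'=\Pr[n+\mathrm{Bin}(N-n,\frac12)\ge v_tN]$. We claim that

$$q'_t\le2q_t+(2T)^{-2}.\tag{8}$$

Let $Z\sim\mathrm{Bin}(N,\frac12)$ and $\omega=\sqrt{N\ln2T}$. Then $n\le\omega\le N/(32n)$. For integers $0\le i\le N/2+\omega$,

$$\frac{\Pr[Z=i]}{\Pr[Z=i+n]}\le\Big(\frac{N/2+2\omega}{N/2-2\omega}\Big)^n\le\Big(1+\frac1{2n}\Big)^n\le2.$$

Hoeffding's inequality gives $\Pr[Z>N/2+\omega]\le(2T)^{-2}$. Since $q_t'\le\Pr[Z\ge v_tN-n]$, (8) follows.

**Step 2: the instance.** Split the coordinates of $y$ into $m$ blocks of size $b$. Draw $i_l$ uniformly from block $l$, independently over $l$. Define

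$$P_j(y)=\max_{l\le j}\,(y[i_l]-l\gamma),\qquad F_j=\mathsf M_{\gamma/16}P_j.$$

Let $\mathcal C$ be a finite $\gamma_0$-net inside the unit ball of $\mathbb R^n$, where $\gamma_0=\gamma/16$. For each $a\in\mathcal C$, draw independently a uniform $\theta_a\in[0,\gamma_0^2]$ and a uniform $s_a\in\{\pm1\}^{N-n}$. Put

$$\phi_a(y)=\langle a,y\rangle-\tfrac12\|a\|^2+\theta_a.$$

The *cell* $a(y)$ is the maximizer of $\phi_a(y)$, with ties broken in a fixed order. It minimizes $\|y-a\|^2-2\theta_a$, so $\|y-a(y)\|\le\sqrt3\gamma_0\le\gamma/8$ for $\|y\|\le1$. Finally, set

$$\zeta=\frac{\gamma_0^2}{8T|\mathcal C|^{T+2}},\qquad\delta=\frac\zeta{8\sqrt N},\qquad\beta=\min\Big\{\frac\zeta{32},\frac1{16\sqrt m}\Big\},$$

$$H=\mathsf M_{\zeta/32}\Big[\max_{a\in\mathcal C}\big(\phi_a(y)-\delta\langle s_a,z\rangle\big)\Big],\qquad f(y,z)=F_m(y)+\beta H(y,z).$$

The mask $H$ is $2$-Lipschitz. Hence $f$ is convex, $2$-Lipschitz and $129m^{3/2}$-smooth.

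**Step 3: the server misses the cell boundaries.** Define the *ideal run* by giving the clients the update

$$\big(-\nabla F_m(y_t)-\beta a_t,\ \ \beta\delta s_{a_t}\big),\qquad a_t=a(y_t).\tag{9}$$

Suppose $\phi_{a_t}(y_t)$ exceeds all other $\phi_a(y_t)$ by more than $\zeta$. Within distance $\zeta/8$ of $x_t$, these differences change by at most $\zeta/4$, and the terms in $z$ differ by at most $\zeta/2$. So one affine piece of the mask is maximal on that whole ball, and (9) is the true update.

Fix $(i_l)$ and $(s_a)$. In the ideal run, $x_t$ is a function of $a_1,\dots,a_{t-1}$. All its models therefore lie in a set of at most $T|\mathcal C|^T$ points that does not depend on $\theta$.

At a fixed point, two given $\phi_a$ are within $\zeta$ of each other with probability at most $2\zeta/\gamma_0^2$. By a union bound and induction on $t$, the real and ideal runs coincide except with probability $1/8$.

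**Step 4: few cells open.** Call round $t$ *promising* if $r_t$ agrees with $s_{a_t}$ on at least $v_tN-n$ of the last $N-n$ coordinates. Under (9), only promising rounds can have uploads.

The *load* of a cell is the sum of $q_t'$ over the rounds played in it so far, including the current one. A cell *opens* in the first round played in it that is promising or that takes its load above $1/2$.

Define the *truncated run* like the ideal run, except that $F_{\min\{j,m-1\}}$ replaces $F_m$ in the $j$-th cell to open. Rounds in unopened cells are silent. We count the openings in the truncated run.

Condition on $\theta$ and $(i_l)$, and reveal $s_a$ when cell $a$ opens. Given the history, the pattern of an unopened cell is uniform among those that made none of its earlier rounds promising. These form at least half of all patterns, because the load is at most $1/2$. Round $t$ thus opens a cell by being promising with conditional probability at most $2q'_t$.

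At most $2\sum_tq_t'$ cells open through their load. By (8), the expected number of open cells is at most $4\sum_tq_t'\le8Q_T+1\le m/4$. So fewer than $m$ cells open, except with probability $1/4$.

**Step 5: each open cell reveals one piece.** Let $a^{(j)}$ be the $j$-th cell to open in the truncated run, for $j<m$. It is determined by $\theta$, the patterns, and $i_1,\dots,i_{j-1}$.

At most $64/\gamma^2$ of its coordinates exceed $\gamma/8$ in absolute value. So, except with probability $64m/(\gamma^2b)=1/8$,

$$|a^{(j)}[i_l]|\le\gamma/8\quad\text{for all such }j\text{ and all }l\ge j.$$

In that case, within distance $\gamma/4$ of $a^{(j)}$, piece $j$ exceeds every piece $l>j$ by at least $\gamma-3\gamma/4>0$. Thus $P_m=P_j$ there, and $\nabla F_m=\nabla F_j$ throughout the cell.

Together with Steps 3 and 4, induction on $t$ shows that the real, ideal and truncated runs coincide with probability at least $1/2$.

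**Step 6: the error.** Consider the unit vector with entries $-1/\sqrt m$ at $i_1,\dots,i_m$. It has $F_m\le-1/\sqrt m$. At any point,

$$F_m(y)\ge y[i_m]-m\gamma-\gamma/32\ge-|y[i_m]|-\frac1{4\sqrt m}.$$

Also, $\beta H$ varies by at most $4\beta\le1/(4\sqrt m)$ on $X$. Therefore $\mathcal E_t\ge1/(2\sqrt m)-|y_t[i_m]|$.

The truncated run is independent of $i_m$, so in that run $\mathbb E|y_t[i_m]|\le1/\sqrt b\le1/(8\sqrt m)$. Since errors are nonnegative,

$$\mathbb E\mathcal E_t\ge\frac12\cdot\frac1{2\sqrt m}-\frac1{8\sqrt m}=\frac1{8\sqrt m}.$$

To finish, replace $f$ by $\lambda Rf(x/R)$ with $\lambda=\min\{G/2,\ LR/(129m^{3/2})\}$. This changes no signs. ∎

Theorem 4 with $L=\infty$ matches Theorem 1(a) with $\kappa=1$. When $G\le LR$, it matches the better of Theorems 1 and 2.

### C. Deterministic Servers

The CMFL server uses no randomness. Such a server must cover all sign patterns, and not merely a typical one. We use Spencer's theorem [20] in its form for any number of columns (see also [21]):

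*There is an absolute $C_0$ such that, for any $N$ and any $k$ vectors in $\{\pm1\}^N$, some $s\in\{\pm1\}^N$ has inner product at most $C_0\sqrt k$ in absolute value with each of them.*

**Theorem 5.** *Let Assumptions 1 and 2 hold with exact gradients. Let the threshold be a constant $v$, and put $\Lambda=\max\{1,(2v-1)N\}$.*

*(a) If $N\ge T$, some deterministic server has $\mathcal E_t\le8GR\min\{1,\Lambda/\sqrt t\}$ for all $t\le T$.*

*(b) If $N\ge2^{T+9}T^3$, then for every deterministic server there is an instance with identical clients on which $\mathcal E_t\ge cGR\min\{1,\Lambda/\sqrt T\}$ for all $t\le T$.*

*Proof.* A pattern $s$ passes exactly when $\langle s,r\rangle\ge(2v-1)N$.

(a) Let $k$ be the least power of two with $k\ge\Lambda^2$. If $k>N$, the claim follows from $\mathcal E_t\le2GR$. Otherwise use the $4k$ references $(\pm h,\pm\mathbf 1)$, where $h$ ranges over the rows of a $k\times k$ Hadamard matrix.

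By orthogonality, every pattern in $\{\pm1\}^k$ has inner product at least $\sqrt k\ge\Lambda$ with some $\pm h$. One choice of $\pm\mathbf 1$ adds a nonnegative amount. So $4k\le8\Lambda^2$ rounds at a fixed model collect every gradient.

Take one step of Algorithm 1 per such block, with unit weights and the full gradient. By (6), the error in block $J$ is at most $2\sqrt2GR/\sqrt J$. Round $t$ lies in a block $J\ge t/(8\Lambda^2)$.

(b) Take $R=1$. Let $\ell$ be the largest integer with $C_0\sqrt{\ell-1}+2<(2v-1)N$, or $\ell=1$ if there is none. Then $\Lambda\le(C_0+2)\sqrt\ell$. Split the rounds into $m=\lceil T/\ell\rceil$ phases of at most $\ell$ rounds, and let $\gamma=1/(4m^{3/2})$.

We build $f=\max_{j\le m}P_j$ while the server runs, where

$$P_j(x)=x[i_j]-j\gamma+\delta_j\big(2\sqrt N-\langle s_j,x\rangle\big),\qquad0<\delta_j\le\frac\gamma{12\sqrt N}.$$

On $X$, the last term lies in $(0,\gamma/4]$. Clients use the gradient of the first maximal piece.

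**The adversary.** Maintain a set $I$ of candidate coordinates, initially all of them. In round $t$ of phase $j$, proceed as follows.

1) Delete from $I$ every $i$ with $|x_t[i]|>\gamma/4$.
2) Let $M_t=\max_{l<j}P_l(x_t)$, with $M_t=-\infty$ if $j=1$. Split $I$ according to whether $x_t[i]-j\gamma\ge M_t$, and keep the larger part. Call the round *new* if this inequality holds on the part kept, and *old* otherwise.
3) If the round ends the phase, pick $i_j\in I$ and delete it from $I$. Choose $s_j$ by Spencer's theorem for the earlier references of the phase. Choose $\delta_j$ so small that $P_j(x_{t'})<M_{t'}$ in every old round $t'$ of the phase.
4) In an old round, answer according to the first piece attaining $M_t$. In a new round, stay silent, unless the round ends the phase, in which case answer according to $P_j$.

Each round deletes at most $256T^3$ coordinates, keeps at least half of the rest, and deletes at most one more. Thus $|I|+256T^3+2$ at most halves per round, and $I$ never empties.

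**Consistency.** In phase $j$, every $l>j$ satisfies $P_l(x_t)\le\gamma/2-l\gamma<P_j(x_t)$. So old rounds are answered correctly, and $P_j$ is the unique maximal piece in new rounds.

The update of $P_j$ has sign pattern $s_j$, except possibly at $i_j$. Its inner product with each earlier reference of the phase is at most $C_0\sqrt{\ell-1}+2<(2v-1)N$. The silent answers are therefore correct too.

**The error.** We have $f(x_t)\ge-\gamma/4-m\gamma\ge-1/(2\sqrt m)$. The unit vector with entries $-1/\sqrt m$ at $i_1,\dots,i_m$ has $f\le-1/\sqrt m$. So $\mathcal E_t\ge1/(2\sqrt m)$ for all $t\le T$. Since $f$ is $2$-Lipschitz, rescaling completes the proof. ∎

## VI. Conclusion

The regret bound of CMFL fails as stated, but its clients can be kept. For convex losses and preset thresholds, randomized feedback gives expected error $O(GR/\sqrt{1+Q_T})$, with no prediction assumption and no need for the threshold to vanish. Under the conditions of Table I, no server does better, and the number of uploads is governed by how often clients pass together.

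Several questions remain open. With exact gradients, we do not know the optimal rate in moderate dimension, and our deterministic lower bound needs exponential dimension. Our analysis also does not cover adaptively chosen thresholds or several local training steps per round.
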